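\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\PSPACE}{\mathbf{PSPACE}}
\newcommand{\EXP}{\mathbf{EXP}}
\newcommand{\EXPSPACE}{\mathbf{EXPSPACE}}
\newcommand{\hi}{\mathsf{hi}}
\newcommand{\lo}{\mathsf{lo}}
\newcommand{\CDP}{\textsc{Composed-DP}}
\newcommand{\GCDP}{\textsc{Gap-Composed-DP}}

\title{The Complexity of Verifying Differential Privacy\\
for Adaptively Repeated Boolean Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
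Bun, Gaboardi, and Glinskih proved that deciding differential privacy for one run of a probabilistic Boolean while program is $\PSPACE$-complete. They asked whether the upper bound extends to other properties of the program's output distributions. We show that it does not extend to adaptive composition. Given a program and an integer $k$ in binary, deciding whether the program is $(\eps,\delta)$-differentially private under $k$-fold adaptive composition is $\EXPSPACE$-complete. Hence no polynomial-space verifier exists. The gap version that asks for polynomially many bits of the best $\delta$ is $\EXP$-complete, even for loop-free programs. Both lower bounds hold for all fixed dyadic $e^\eps>1$ and $\delta\in(0,1)$, and for programs that always terminate and return two bits. When the additive gap in $\delta$ is inverse polynomial, the problem is again $\PSPACE$-complete. The reason is that an adversary can come close to the optimum while changing its inputs a number of times that depends neither on $k$ nor on the program.
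\end{abstract}

\section{Introduction}
Differential privacy~\cite{DMNS} limits what the output of a randomized program reveals about any one person. A deployed program is usually run many times, and the inputs of later runs may depend on earlier outputs. The standard guarantee for this situation is privacy under \emph{$k$-fold adaptive composition}~\cite{DRV}. In each of $k$ rounds an adversary names two neighboring inputs. It receives the output on the first input in every round, or on the second input in every round, and it should be unable to tell which.

Bun, Gaboardi, and Glinskih~\cite{BGG} determined the complexity of verifying a single run. They work with BPWhile, a language with Boolean variables, fair coins, and loops. Although the output probabilities of such a program can have exponentially many bits, each bit is computable in polynomial space. From this they derive polynomial-space verifiers for pure and approximate differential privacy, and for gap versions of R\'enyi, concentrated, and truncated concentrated differential privacy. Their paper ends by asking whether this access to the probabilities puts every property of the output distributions in $\PSPACE$.

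One can produce artificial counterexamples by diagonalization. The question for verification is whether polynomial space suffices for the privacy guarantees that people use. We study the following one, which adds a single integer to the problem of~\cite{BGG} and leaves the language unchanged.

\begin{quote}
{\bf Composed-DP}: Given a BPWhile program, an integer $k$ in binary, and parameters $e^\eps,\delta$, decide whether the program is $(\eps,\delta)$-differentially private under $k$-fold adaptive composition.
\end{quote}

The program keeps no state between runs, and it is the same in every round. The answer therefore depends only on the table of output probabilities to which~\cite{BGG} gives access.

\subsection*{Our contributions}
We classify this problem and three promise versions of it. In the promise versions, the best achievable value of $\delta$ is either at most the given $\delta$ or at least $\delta+g$, for a gap $g$.

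\begin{theorem}\label{thm:main}
For BPWhile programs and $k$ in binary, verifying $(\eps,\delta)$-differential privacy under $k$-fold adaptive composition has the following complexity.
\begin{center}
\begin{tabular}{lll}
\hline
version & gap & complexity\\
\hline
exact & none & $\EXPSPACE$-complete\\
fine gap & $g=2^{-\eta}$, $\eta$ in binary & $\EXPSPACE$-complete\\
medium gap & $g=2^{-\eta}$, $\eta$ in unary & $\EXP$-complete\\
coarse gap & $g=1/\eta$, $\eta$ in unary & $\PSPACE$-complete\\
\hline
\end{tabular}
\end{center}
The upper bounds allow dyadic $e^\eps\ge1$ and $\delta\in[0,1]$ as part of the input. The lower bounds hold for all fixed dyadic $e^\eps>1$ and $\delta\in(0,1)$. In the first three rows they hold for programs that always terminate and return two bits, and in the third row also for loop-free programs.
\end{theorem}

The fine gap is the precision convention used in~\cite{BGG}. The medium gap amounts to writing the tolerance as an ordinary binary fraction. The results are organized as follows.

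\begin{enumerate}
\item We show that any game in a class of stochastic counter games can be encoded in the adaptive composition of one mechanism with four outputs (Sections~\ref{sec:games} and~\ref{sec:hard}). The encoding scales the value of the game down by a factor that is only polynomial in the number of rounds and the magnitudes of the numbers in the game. This one reduction gives both the $\EXPSPACE$ and the $\EXP$ lower bound.
\item We give matching algorithms (Sections~\ref{sec:expspace} and~\ref{sec:exp}).
\item We prove that, for every finite mechanism and every $k$, an adversary that changes its inputs only $\mathrm{poly}(1+\eps,1/g)$ times comes within $g$ of the best $\delta$. This gives the polynomial-space algorithm for coarse gaps (Section~\ref{sec:coarse}). Hardness for coarse gaps is inherited from~\cite{BGG}.
\item We observe that pure differential privacy and gap R\'enyi privacy remain in $\PSPACE$ under composition when $k$ is a power of two, as it is in our hard instances (Section~\ref{sec:other}). So definitions that are equally hard to verify for one run are provably separated under composition.
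\item We obtain the same classification when the dataset is fixed and the adversary chooses only a public query in each round (Section~\ref{sec:fixed}).
\end{enumerate}

The obstacle in the lower bounds is that the adversary faces the same choices in every round, and that its only relevant state is one number, the likelihood ratio of what it has seen. Our reduction stores both a counter and a clock in this number. A rare output, together with a cancellation of leading terms, charges the adversary an affine function of it. These charges force the adversary to make the moves of the game in the right order.

\section{Related work}
\paragraph*{Complexity of verifying privacy.}
Barthe et al.~\cite{BCJSV} proved undecidability for a language with real-valued variables and identified a decidable fragment. Gaboardi, Nissim, and Purser~\cite{GNP} showed that for loop-free Boolean programs, pure differential privacy is $\mathbf{coNP}^{\mathbf{\#P}}$-complete and approximate differential privacy lies in the counting hierarchy. Bun, Gaboardi, and Glinskih~\cite{BGG} treated loops, and theirs is the closest work to ours. These results concern a single run.

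\paragraph*{Optimal composition.}
Suppose that only the parameters $(\eps_i,\delta_i)$ of the composed mechanisms are known. Then a form of randomized response is the worst case and adaptivity does not help~\cite{KOV,MV}. Murtagh and Vadhan~\cite{MV} proved that the optimal bound is $\mathbf{\#P}$-complete to compute and gave a polynomial-time approximation scheme. Dong, Durfee, and Rogers~\cite{DDR} showed that adaptivity does help against exponential mechanisms and described the optimum by a recursion, of which our equation~\eqref{eq:rec} is the analogue. Numerical accountants typically discretize the privacy loss, as in~\cite{KH}, and handle adaptivity through a dominating pair of distributions~\cite{ZDW}. The resulting bound is sound, but it need not be tight when no pair of inputs realizes the dominating pair. Our exponential-time algorithm uses the same discretization idea.

\paragraph*{Stochastic games and control.}
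The adversary's task is a fixed-horizon form of Chernoff's sequential design of experiments~\cite{Chernoff}, and hence a partially observable Markov decision process. Finite-horizon problems for general such processes are $\PSPACE$-complete~\cite{PT}, and succinct versions are $\EXPSPACE$-complete~\cite{MGLA}. Those reductions use a large, evolving state space. Here there are two hidden states, and the state never changes.

We borrow three ideas. Subset-sum games are a standard source of $\PSPACE$-hardness~\cite{FJ,HK}. Our $\EXP$ lower bound starts from the space-bounded interactive proofs of Fortnow and Lund~\cite{FL}. Section~\ref{sec:coarse} adapts the smoothing argument that Krylov~\cite{Krylov} used for piecewise constant control of diffusions, which was later sharpened in~\cite{JPR}.

\section{Preliminaries}
\subsection{Boolean Programs}
A BPWhile program~\cite{BGG} reads a fixed number $n$ of input bits, executes a command, and returns a fixed number $l$ of bits. Commands are built from assignments, sequencing, conditionals, and while loops. Expressions use Boolean connectives and a fair coin {\tt random}. Non-termination is treated as an observable outcome $\bot$. The size of a program is the length of its text.

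A \emph{mechanism} is a family $M=(M_x)_{x\in\{0,1\}^n}$ of distributions on a finite set $O$. A program defines a mechanism with $O=\{0,1\}^l\cup\{\bot\}$. Two inputs are \emph{neighbors} if they differ in exactly one bit.

A polynomial-time computation on inputs of a given length can be compiled into a circuit, and hence into loop-free code. A polynomial-space computation can be compiled into one while loop whose body performs a step of the machine. Both compilations take polynomial time.

\subsection{Arithmetic on Exponentially Long Numbers}
A string determined by an instance is \emph{implicit} if its length is at most exponential in a polynomial of the instance size, and its length and each of its bits are computable in polynomial space.

A logspace-computable function maps implicit strings to implicit strings, since its input bits can be recomputed on demand. More generally, applying $m$ such functions in succession, from a fixed finite list, takes $m$ times a polynomial amount of space, provided that all intermediate strings obey one exponential length bound. Comparison, iterated addition, iterated multiplication, and division of integers are computable in logspace~\cite{HAB}.

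\begin{lemma}[{\cite[Section 5.2 and Appendix A]{BGG}, using~\cite{Simon}}]\label{lem:table}
The table of all output probabilities of a BPWhile program, written as fractions of integers, is implicit.
\end{lemma}

By iterated multiplication, we may assume that these fractions have a common denominator.

\subsection{Adaptive Composition}
We number rounds $0,\dots,k-1$. An \emph{adversary} assigns an ordered pair of neighbors $(x^0,x^1)$ to each sequence of fewer than $k$ outcomes. In experiment $b\in\{0,1\}$, the next outcome is drawn from $M_{x^b}$. Let $V^b$ be the distribution of the resulting \emph{view} in $O^k$.

\begin{definition}[\cite{DRV}]
A mechanism $M$ is \emph{$(\eps,\delta)$-differentially private under $k$-fold adaptive composition} if $V^0(S)\le e^\eps V^1(S)+\delta$ for every adversary and every $S\subseteq O^k$. We write $\delta_k(M,\eps)$, or just $\delta_k$, for the least such $\delta$.
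\end{definition}

Randomized adversaries achieve nothing more, as one sees by conditioning on their coins. The \emph{overlap} of an adversary is $\sum_v\min\{V^0(v),e^\eps V^1(v)\}$. The best set $S$ consists of the views with $V^0(v)>e^\eps V^1(v)$, so $1-\delta_k$ is the minimum overlap. By backward induction, $1-\delta_k=W_k(1,e^\eps)$, where
\begin{equation}\label{eq:rec}
W_0(y,z)=\min\{y,z\},\qquad
W_{t+1}(y,z)=\min_{(F,G)}\sum_{o\in O}W_t\bigl(yF(o),zG(o)\bigr),
\end{equation}
and $(F,G)$ ranges over the pairs $(M_x,M_{x'})$ with $x,x'$ neighbors.

\begin{lemma}\label{lem:stable}
If $\|M_x-M'_x\|_1\le\xi$ for all $x$, then $|\delta_k(M,\eps)-\delta_k(M',\eps)|\le(1+e^\eps)k\xi$.
\end{lemma}
\begin{proof}
Fix an adversary and replace $M$ by $M'$ one round at a time. Each of $V^0,V^1$ moves by at most $k\xi$ in $\ell_1$, so the overlap moves by at most $(1+e^\eps)k\xi$.
\end{proof}

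\section{Complexity of Counter Games}\label{sec:games}
Our reductions pass through a one-player game whose only state is an integer. We first encode computations in games whose rules depend on the round. We then remove that dependence.

\begin{definition}
A \emph{counter game} has $k$ rounds and a finite set $A$ of moves. Each move $a$ has two integer increments $d_{a,0},d_{a,1}$. The counter starts at $f_0=0$. In round $t$ the player, knowing all earlier coins, chooses an allowed move $a_t$ and pays a cost. Then a fair coin $j_t$ is tossed and $f_{t+1}=f_t+d_{a_t,j_t}$. The \emph{value} $\val(\Gamma)$ of a game $\Gamma$ is the minimum expected total cost. We use two kinds of games.
\begin{itemize}
\item In a \emph{layered game}, each move has a layer $i_a\in\{0,\dots,k-1\}$ and integers $c_a,r_a$. Every layer is nonempty, and only the moves of layer $t$ are allowed in round $t$. Move $a$ costs $\theta_t(f_t-c_a)^2+r_a$. Here $\theta_t=1$ for $t\ge t_0$ and $\theta_t=0$ otherwise, for a given $t_0\in\{0,\dots,k-1\}$.
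\item In a \emph{linear game}, every move is allowed in every round. Move $a$ costs $\lambda_af_t+r_a$, with rational $\lambda_a\ge1$ and $r_a$. All increments are at least $1$.
\end{itemize}
A game has \emph{magnitude} $N\ge2$ if $k$ and the absolute values of all these numbers are at most $N$.
\end{definition}

\subsection{Layered Games}
\begin{definition}
A \emph{game family for a language $L$} assigns to each word $w$ a layered game $\Gamma_w$ of magnitude $N$ such that
\[
\val(\Gamma_w)=0\ \text{ if }w\in L,\qquad \val(\Gamma_w)\ge1/N\ \text{ if }w\notin L.
\]
The moves form a proper subset of $\{0,1\}^s$, where $s$ is a polynomial in $|w|$. The numbers $k$ and $N$ are powers of two, and $k$, $t_0$, $\log_2N$ are computable in binary in polynomial time.

The family is \emph{implicit} if the table of all moves and their data is implicit. It is \emph{local} if $\log_2N$ is polynomially bounded and, given $w$ and a string $a$, one can decide in polynomial time whether $a$ is a move and compute its data.
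\end{definition}

\begin{lemma}\label{lem:implicit}
Every language in $\EXPSPACE$ has an implicit game family.
\end{lemma}
\begin{proof}
An exponentially padded version of the language is in $\PSPACE$, so it reduces in logspace to the truth of quantified 3-CNF formulas~\cite{SM}. Thus $w$ determines an implicit formula that is true if and only if $w\in L$. Let it have variables $z_0,\dots,z_{u-1}$, in the order of quantification, and clauses numbered $0,\dots,v-1$. Choose $k=2^{q(|w|)}>u+v$ for a polynomial $q$, and let $N=8^k$.

Let $e_{i,b}$ be the sum of $8^h$ over the clauses $h$ that contain a literal made true by $z_i=b$. The layers are as follows.
\begin{itemize}
\item If $z_i$ is existential, layer $i$ has one move for each $b\in\{0,1\}$, with both increments $e_{i,b}$.
\item If $z_i$ is universal, layer $i$ has a single move, with increments $e_{i,0}$ and $e_{i,1}$.
\item For $h<v$, layer $u+h$ has one move for each $b\in\{0,1,2\}$, with both increments $b\,8^h$.
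\item Each remaining layer has a single move, with both increments $0$.
\end{itemize}
Set $t_0=k-1$, and give every move $c_a=3\sum_{h<v}8^h$ and $r_a=0$.

Each base-$8$ digit of the counter stays at most $5$, so there are no carries. After the first $u$ rounds, the player can bring every digit to $3$ if and only if every clause is satisfied. Hence a true formula gives value $0$. For a false formula, every strategy pays at least $1$ on some coin sequence, so the value is at least $2^{-k}\ge1/N$. Each digit of each increment can be read from the formula, so the table is implicit.
\end{proof}

For $\EXP$ the gap $2^{-k}$ is too small. We need games with exponentially many rounds and a constant gap. These come from public-coin interactive proofs with a polynomial-space, exponential-time verifier. Appendix~\ref{app:ip} recalls a proof of the exact form that we use.

\begin{theorem}[Fortnow and Lund~\cite{FL}]\label{thm:FL}
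For every $L\in\EXP$ there are a polynomial $q=q(|w|)\ge1$ and polynomial-time functions $\mathrm{next}$ and $\mathrm{acc}$ with the following property. Let $k=2^q$. Consider the process on $\{0,\dots,k-1\}$ given by $z_0=0$ and $z_{t+1}=\mathrm{next}(w,z_t,b_t,j_t)$, where the $j_t$ are fair coins and a prover chooses the bit $b_t$ knowing $j_0,\dots,j_{t-1}$. The maximum probability that $\mathrm{acc}(w,z_{k-1})=1$ equals $1$ if $w\in L$ and is at most $1/2$ otherwise.
\end{theorem}

\begin{lemma}\label{lem:local}
Every language in $\EXP$ has a local game family.
\end{lemma}
\begin{proof}
Take $N=k=2^q$ and $t_0=0$. There is a move $(i,z,b)$ for each layer $i$, state $z$, and bit $b$. It has $c_a=z$ and increments $\mathrm{next}(w,z,b,j)-z$ for $j\in\{0,1\}$. It has $r_a=1$ if $i=k-1$ and $z$ is not accepting, and $r_a=0$ otherwise.

Call a move honest if $z$ equals the current counter. A play with only honest moves follows the process of Theorem~\ref{thm:FL}, and costs $1$ if the process rejects and $0$ if it accepts. Every other play costs at least $1$. Given any strategy, follow it until it first proposes a dishonest move, and play honestly from then on. This does not increase the cost on any coin sequence. So the value is the minimum rejection probability, which is $0$ or at least $1/2$.
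\end{proof}

\subsection{Removing the Layers}
\begin{lemma}\label{lem:clock}
For every layered game $\Gamma$ of magnitude $N$ there is a linear game $\Gamma'$ of magnitude $200N^{10}$ with the same moves, number of rounds, and value. The data of a move in $\Gamma'$ are obtained from its data in $\Gamma$ and from $k,t_0,N$ by a fixed number of arithmetic operations and comparisons.
\end{lemma}
\begin{proof}
We first remove the squares. Let
\[
\mu_a=\tfrac12(d_{a,0}+d_{a,1}),\qquad \nu_a=\tfrac12(d_{a,0}^2+d_{a,1}^2),\qquad
\Theta_i=\sum_{t>i}\theta_t=k-\max\{i+1,t_0\}.
\]
Under every strategy,
\begin{equation}\label{eq:moments}
\E f_t=\sum_{s<t}\E\,\mu_{a_s},\qquad
\E f_t^2=\sum_{s<t}\E\,[2\mu_{a_s}f_s+\nu_{a_s}].
\end{equation}
For a move $a$ of layer $i$, put
\[
\alpha_a=2\Theta_i\mu_a-2\theta_ic_a,\qquad
\beta_a=\Theta_i\nu_a+\theta_ic_a^2+r_a.
\]
By the second identity in~\eqref{eq:moments}, the expected cost of a strategy in $\Gamma$ equals
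\begin{equation}\label{eq:linearized}
\E\sum_t(\alpha_{a_t}f_t+\beta_{a_t}).
\end{equation}
We have $|\alpha_a|\le3N^2$ and $|\beta_a|\le2N^3$.

Next we add a large number $R$ to every increment, so that the counter also records the time. Let
\[
K=4N^2,\qquad R=30N^6,\qquad
\psi=\frac1k\sum_{t=0}^{k-1}(2kt-t^2)=\frac{(k-1)(4k+1)}6 .
\]
For a move $a$ of layer $i$, put $\beta'_a=K\mu_a(k-i)(k-i-1)$, and define its data in $\Gamma'$ by
\[
d'_{a,j}=d_{a,j}+R,\qquad
\lambda_a=\alpha_a+2K(k-i),\qquad
r'_a=\beta_a-\beta'_a+R\,(Ki^2-\alpha_ai-K\psi).
\]
Then $d'_{a,j}\ge1$, $1\le\lambda_a\le10N^3$, $|\beta'_a|\le4N^5$, and $|r'_a|\le200N^{10}$.

In any play of $\Gamma'$, the counter before round $t$ is $f_t+Rt$, where $f_t$ is the sum of the original increments and $|f_t|\le N^2$. A move $a$ of layer $i$ played in round $t$ therefore costs
\[
\bigl[\lambda_af_t+\beta_a-\beta'_a\bigr]
+R\bigl[K(t-i)^2+\alpha_a(t-i)\bigr]
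+RK\bigl[2kt-t^2-\psi\bigr].
\]
Over a whole play, the third brackets sum to $0$, and the first brackets sum to at most $15N^6$ in absolute value. The second bracket is $0$ if $i=t$. It is at least $1$ otherwise, because $K\ge|\alpha_a|+1$.

Thus a play that respects the layers costs at most $15N^6$, and any other play costs at least $R-15N^6=15N^6$. As in Lemma~\ref{lem:local}, we can correct a strategy from its first violation onward without increasing its cost on any coin sequence. So some optimal strategy of $\Gamma'$ respects the layers.

For a strategy that respects the layers, the first identity in~\eqref{eq:moments} gives
\[
\E\sum_t2K(k-t)f_t=\E\sum_sK\mu_{a_s}(k-s)(k-s-1)=\E\sum_s\beta'_{a_s}.
\]
Its expected cost in $\Gamma'$ is therefore exactly~\eqref{eq:linearized}.
\end{proof}

\section{$\EXPSPACE$- and $\EXP$-Completeness for Adaptive Composition}
We state the problems formally, give the two algorithms, and then prove hardness.

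\begin{definition}
An instance of \CDP{} consists of a BPWhile program $C$, a binary integer $k\ge1$, and dyadic numbers $e^\eps\ge1$ and $\delta\in[0,1]$. The task is to decide whether $\delta_k(C,\eps)\le\delta$.
\end{definition}

\begin{definition}
An instance of \GCDP{} also specifies a gap $g\in(0,1)$. The task is to distinguish two cases:
\begin{enumerate}
\item Yes-instances: $\delta_k(C,\eps)\le\delta$.
\item No-instances: $\delta_k(C,\eps)\ge\delta+g$.
\end{enumerate}
The gap is \emph{fine}, \emph{medium}, or \emph{coarse} according to its encoding, as in Theorem~\ref{thm:main}.
\end{definition}

\subsection{Exponential-Space Algorithm for the Exact Problem}\label{sec:expspace}
\begin{theorem}\label{thm:expspace}
\CDP{} is in $\EXPSPACE$.
\end{theorem}
\begin{proof}
Write down the table of Lemma~\ref{lem:table} over a common denominator $D$, which has exponentially many bits. Evaluate~\eqref{eq:rec} depth first. The depth is $k$. Every number that occurs is at most $e^\eps$, and its denominator divides $D^k$ times the denominator of $e^\eps$. Each level of the recursion therefore takes exponential space.
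\end{proof}

If $k$ is unary, the whole recursion tree has exponential size. It can then be evaluated by $k$ successive logspace operations on implicit tables, so the problem is in $\PSPACE$. Our $\EXPSPACE$ lower bound therefore needs $k$ in binary.

\subsection{Exponential-Time Algorithm for Medium Gaps}\label{sec:exp}
We rewrite~\eqref{eq:rec} in terms of the privacy loss. For a pair $\pi=(F,G)$ and a bounded function $u:\mathbb R\to\mathbb R$, define
\[
(T_\pi u)(y)=\sum_{o:\,F(o)G(o)>0}F(o)\,u\Bigl(y+\ln\frac{F(o)}{G(o)}\Bigr),
\qquad Tu=\min_\pi T_\pi u.
\]
Let $u_0(y)=\min\{1,e^{-y}\}$. The function $W_t$ vanishes if either argument does. By induction, $W_t(y,z)=y\,(T^tu_0)(\ln(y/z))$ for $y,z>0$. Hence
\begin{equation}\label{eq:operator}
1-\delta_k=(T^ku_0)(-\eps).
\end{equation}
The operators $T_\pi$ and $T$ are monotone and nonexpansive in the supremum norm. They preserve the class $\mathcal U$ of $1$-Lipschitz functions from $\mathbb R$ to $[0,1]$, which contains $u_0$.

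\begin{theorem}\label{thm:exp}
\GCDP{} with a medium gap is in $\EXP$.
\end{theorem}
\begin{proof}
Let $\tau$ be the largest power of two with $(k+2)\tau\le g/4$. Replace $\eps$ and each finite loss $\ln(F(o)/G(o))$ by a multiple of $\tau$ within distance $\tau$. On a function in $\mathcal U$, the rounded version of $T_\pi$ differs from $T_\pi$ by at most $\tau$. Also replace the values of $u_0$ on $\tau\mathbb Z$ by multiples of $\tau$ within distance $\tau$. The exact iterates lie in $\mathcal U$, and the rounded operators are nonexpansive. So these changes move~\eqref{eq:operator} by at most $(k+2)\tau\le g/4$.

The rounded losses are bounded in absolute value by an exponential number $\Lambda$, since the probabilities have exponentially many bits. The $t$-th iterate is needed only at the points of $\tau\mathbb Z$ within $(k-t)\Lambda$ of the rounded value of $-\eps$. There are exponentially many such points. We compute these tables one after another in exact arithmetic, which takes exponential time. Finally we compare the resulting estimate of $\delta_k$ with $\delta+g/2$.
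\end{proof}

\subsection{Hardness}\label{sec:hard}
Fix $\eps>0$ and $\delta\in(0,1)$. In this subsection, constants in $O(\cdot)$ depend only on $\eps$ and $\delta$.

Let $\Gamma$ be a linear game with $k$ rounds, magnitude $N$, and moves $A\subsetneq\{0,1\}^s$. Put $p=(1-\delta)^{1/k}$, and note that $1-p\ge\delta/k$. For a small $\gamma>0$ and each $a\in A$, let
\[
\kappa_a=\gamma^2\lambda_a+\gamma^3r_a .
\]
For every string $a\in\{0,1\}^s$ we define two distributions on $\{0,1,\hi,\lo\}$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llccc}
\hline
 & & outcome $j\in\{0,1\}$ & $\hi$ & $\lo$\\
\hline
$a\in A$ & $P_a$ & $\frac p2(1-e^\eps\gamma^2\lambda_a)$ & remainder & $0$\\
 & $Q_a$ & $\frac p2(1+\gamma d_{a,j})$ & $p\kappa_a$ & remainder\\
\hline
$a\notin A$ & $P_a=P_*$ & $\frac p2(1+\gamma^2)$ & remainder & $0$\\
 & $Q_a=Q_*$ & $\frac p2(1+\gamma^2)$ & $0$ & remainder\\
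\hline
\end{tabular}
\end{center}
The mechanism $M$ has inputs in $\{0,1\}^{3s}$. On the input $aaa$ it uses $P_a$. On every neighbor of $aaa$ it uses $Q_a$. On all other inputs it uses $Q_*$. This is consistent because distinct strings of the form $aaa$ are at distance at least $3$.

The outcomes $0$ and $1$ play the role of the coin, and we call them \emph{live}. Along live outcomes, the likelihood ratio $V^1/V^0$ is about $1+\gamma f_t$. After normalization, playing $a$ decreases the overlap on live views by about $e^\eps\gamma^2\lambda_a$. It increases the overlap on views containing $\hi$ by about $e^\eps\kappa_a(1+\gamma f_t)$. The terms of order $\gamma^2$ cancel, and the term of order $\gamma^3$ is the cost of the move.

\begin{lemma}\label{lem:embed}
If $\gamma N^6$ is below a positive constant depending only on $\eps$ and $\delta$, then $M$ is well defined and
\[
\delta_k(M,\eps)=\delta-(1-\delta)e^\eps\gamma^3\val(\Gamma)+O(\gamma^4N^6).
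\]
\end{lemma}
\begin{proof}
We have $0<\kappa_a\le2\gamma^2N$, and every remainder in the table is at least $\delta/N-\gamma N-2\gamma^2N>0$. So the rows are probability distributions.

Call a round \emph{forward} if the first input that the adversary names is $aaa$ with $a\in A$. The pair of distributions is then $(P_a,Q_a)$. In any other round, the first distribution is $P_*$, $Q_*$, or some $Q_a$. It gives each live outcome probability at least $\frac p2(1+\gamma^2)$, because $d_{a,j}\ge1$.

Call $2/p$ times the probability of a live outcome its \emph{weight}. All weights lie between $1-e^\eps\gamma^2N$ and $1+\gamma N$. Hence every product of at most $k$ weights lies in
\begin{equation}\label{eq:weights}
[\,1-e^\eps\gamma^2N^2,\ 1+2\gamma N^2\,].
\end{equation}
Since $\eps>0$, the ratio of any two such products is at most $e^\eps$. This determines the contribution of two types of views to the overlap.
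\begin{enumerate}
\item[(I)] If all outcomes of $v$ are live, then $V^0(v)\le e^\eps V^1(v)$. The view contributes $V^0(v)$.
\item[(II)] Suppose that all outcomes of $v$ are live except for one $\hi$, which occurs in a forward round. Since $P_a(\hi)/Q_a(\hi)\ge\delta/(2\gamma^2N^2)\ge e^{2\eps}$, we have $V^0(v)\ge e^\eps V^1(v)$. The view contributes $e^\eps V^1(v)$.
\end{enumerate}

Fix an adversary. For a live view $\mathbf j\in\{0,1\}^k$, let $J$ be the set of its forward rounds, and let $a_t$ be the move used in round $t\in J$. Let $X$ be the product of the $k$ weights of $\mathbf j$ in experiment $0$. Let $Y_t$ be the product of its first $t$ weights in experiment $1$. Below, $\mathbf j$ is uniformly random.

The views of type (I) contribute $p^k\,\E X$ in total. Now consider the views of type (II) that begin with $j_0,\dots,j_{t-1},\hi$. Together they contribute
\[
e^\eps\cdot(p/2)^tY_t\cdot p\kappa_{a_t}\cdot p^{k-t-1}Z_t .
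\]
Here $Z_t$ is the average, over the live continuations, of the product of their weights in experiment $1$. In particular, $Z_t$ lies in the interval~\eqref{eq:weights}. The two types together therefore contribute
\begin{equation}\label{eq:Phi}
p^k\,\E\,\Phi,\qquad\text{where}\quad
\Phi=X+e^\eps\sum_{t\in J}\kappa_{a_t}Y_tZ_t .
\end{equation}

Suppose that all rounds of $\mathbf j$ are forward. Then the moves $a_t$ and coins $j_t$ form a play of $\Gamma$, and
\[
X=1-e^\eps\gamma^2\sum_t\lambda_{a_t}+O(\gamma^4N^4),\qquad
Y_t=1+\gamma f_t+O(\gamma^2N^4).
\]
It follows that
\begin{equation}\label{eq:cancel}
X+e^\eps\sum_t\kappa_{a_t}Y_t
=1+e^\eps\gamma^3\sum_t(\lambda_{a_t}f_t+r_{a_t})+O(\gamma^4N^6).
\end{equation}
Also $\sum_t\kappa_{a_t}Y_t=O(\gamma^2N^2)$. Multiplying the terms of this sum by factors $1+O(\gamma^2N^2)$ therefore changes only the error term.

\medskip\noindent\emph{Upper bound on the minimum overlap.}
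Let the adversary follow an optimal strategy for $\Gamma$ while all outcomes are live, and use $(P_*,Q_*)$ after any other outcome. A view containing $\lo$ has $V^0(v)=0$. A view containing $\hi$ twice has $V^1(v)=0$. Every remaining view has type (I) or (II), so~\eqref{eq:Phi} is the whole overlap. Moreover $Z_t=(1+\gamma^2)^{k-t-1}=1+O(\gamma^2N)$. By~\eqref{eq:cancel}, the overlap is
\[
p^k\bigl(1+e^\eps\gamma^3\val(\Gamma)+O(\gamma^4N^6)\bigr).
\]

\medskip\noindent\emph{Lower bound on the minimum overlap.}
Take any adversary. Define a strategy for $\Gamma$ that plays $a$ whenever the adversary, after the same live outcomes, has a forward round with move $a$. In other rounds it plays an arbitrary move. Let $\mathrm{cost}(\mathbf j)$ be its total cost on the coins $\mathbf j$, so that $|\mathrm{cost}(\mathbf j)|\le2N^4$. We claim that for every $\mathbf j$,
\begin{equation}\label{eq:pathwise}
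\Phi\ge1+e^\eps\gamma^3\,\mathrm{cost}(\mathbf j)-O(\gamma^4N^6).
\end{equation}
If all rounds are forward, this follows from~\eqref{eq:cancel} and $Z_t\ge1-e^\eps\gamma^2N^2$. Otherwise there is at least one other round, and each such round has weight at least $1+\gamma^2$ in experiment $0$. Thus
\[
X\ge(1+\gamma^2)\Bigl(1-e^\eps\gamma^2\sum_{t\in J}\lambda_{a_t}\Bigr).
\]
By~\eqref{eq:weights} and $\kappa_a\ge\gamma^2\lambda_a-\gamma^3N$, we also have
\[
\sum_{t\in J}\kappa_{a_t}Y_tZ_t\ge\gamma^2\sum_{t\in J}\lambda_{a_t}-O(\gamma^3N^2).
\]
Together these give $\Phi\ge1+\gamma^2-O(\gamma^3N^2)\ge1+2e^\eps\gamma^3N^4$, which proves~\eqref{eq:pathwise}.

All other views contribute nonnegative amounts, and $\E\,\mathrm{cost}(\mathbf j)\ge\val(\Gamma)$. So the overlap is at least $p^k(1+e^\eps\gamma^3\val(\Gamma)-O(\gamma^4N^6))$. The lemma follows because $p^k=1-\delta$.
\end{proof}

It remains to turn this mechanism into a short program.

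\begin{theorem}\label{thm:hard}
Fix dyadic $e^\eps>1$ and $\delta\in(0,1)$. Restrict \GCDP{} to these parameters, to $k$ a power of two, and to programs that always terminate and return two bits.
\begin{enumerate}
\item With a medium gap the problem is $\EXP$-hard, even for loop-free programs.
\item With a fine gap the problem is $\EXPSPACE$-hard.
\end{enumerate}
Both statements hold under polynomial-time Karp reductions.
\end{theorem}
\begin{proof}
Both classes are closed under complement. So it suffices to map the words of a language $L$ in the class to no-instances, and all other words to yes-instances.

Take the game $\Gamma_w$ of magnitude $N$ from Lemma~\ref{lem:local} or Lemma~\ref{lem:implicit}. Apply Lemma~\ref{lem:clock}, and subtract $1/(2Nk)$ from the cost of every move. The result is a linear game of magnitude $N^{20}$. Its value is $-1/(2N)$ if $w\in L$, and at least $1/(2N)$ otherwise.

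Apply Lemma~\ref{lem:embed} with $\gamma=N^{-c}$, for a sufficiently large integer constant $c=c(\eps,\delta)$. The error $O(\gamma^4N^{120})$ is then at most half of $(1-\delta)e^\eps\gamma^3/(2N)$. Hence, for $\eta$ a suitable constant multiple of $\log_2N$,
\[
\delta_k(M,\eps)\ge\delta+2\cdot2^{-\eta}\ \text{ if }w\in L,\qquad
\delta_k(M,\eps)\le\delta-2\cdot2^{-\eta}\ \text{ if }w\notin L.
\]

The program samples approximately from $M_x$, using a precision $B=O(\log N)$.
\begin{center}
\begin{tabular}{ll}
1.& ${\tt input}(x)$;\\
2.& decode $x$ by bitwise majority to find the row of the table that defines $M_x$;\\
3.& let $t_1,t_2,t_3$ be $B$-bit fractions within $O(2^{-B})$ of its first three partial sums;\\
4.& let $U$ be a uniformly random $B$-bit fraction;\\
5.& return the first $i$ with $U<t_i$, or $4$ if there is none, encoded in two bits.
\end{tabular}
\end{center}
Its output distribution is within $O(2^{-B})$ of $M_x$ in $\ell_1$. Since $k\le N$, Lemma~\ref{lem:stable} lets us choose $B$ so that $\delta_k$ changes by at most $2^{-\eta}$. The instance with gap $2^{-\eta}$ then has the required answer.

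We now check that the program can be constructed in polynomial time. Apart from $p$, each threshold is obtained from the data of one move by a fixed number of arithmetic operations. For $p$ we use
\[
p=\sum_{i\ge0}\binom{1/k}{i}(-\delta)^i .
\]
The binomial coefficients have absolute value at most $1$, so $O(B)$ terms suffice. Each term is a quotient of iterated products of integers.

For a local family, $B$ and $\eta$ are polynomially bounded, and the thresholds are computable in polynomial time from $w$ and $x$. So the whole procedure compiles into loop-free code, and $\eta$ can be written in unary.

For an implicit family, $B$ and $\eta$ are at most exponential, and the thresholds are implicit. The program loops over the $B$ bit positions, most significant first. At each position it draws one bit of $U$ and computes the corresponding bit of each $t_i$ in polynomial space. For each $i$ it stores only whether the prefix of $U$ drawn so far is below, equal to, or above that of $t_i$. This program has polynomial size and always terminates, and $\eta$ can be written in binary.
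\end{proof}

An algorithm for the exact problem also solves every gap version. Theorems~\ref{thm:expspace}, \ref{thm:exp}, and~\ref{thm:hard} therefore give the first three rows of Theorem~\ref{thm:main}. The space and time hierarchy theorems then give unconditional lower bounds.

\begin{corollary}
For all fixed dyadic $e^\eps>1$ and $\delta\in(0,1)$, \CDP{} has no polynomial-space algorithm. For the same parameters, \GCDP{} with a medium gap has no deterministic polynomial-time algorithm, even on loop-free programs.
\end{corollary}

\section{$\PSPACE$-Completeness for Coarse Gaps}\label{sec:coarse}
The games above require the adversary to react in exponentially many rounds. We now show that so much adaptivity can only have a small effect on $\delta_k$.

\subsection{Few Rounds of Adaptivity Suffice}
For $1\le m\le k$, split the rounds into $m$ consecutive blocks whose lengths differ by at most one. Let $\delta_k^{(m)}$ be defined like $\delta_k$, but for adversaries that keep the same pair of inputs throughout each block. Put $S_bu=\min_\pi T_\pi^bu$. If the block lengths, listed from last to first, are $b_1,\dots,b_m$, then as in~\eqref{eq:operator},
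\begin{equation}\label{eq:blocks}
1-\delta_k^{(m)}=(S_{b_m}\cdots S_{b_1}u_0)(-\eps).
\end{equation}

\begin{theorem}\label{thm:few}
There is an absolute constant $c$ with the following property. Let $\eps\ge0$, $g\in(0,1)$, and $H=1+\eps/2+\ln(1/g)$. For every finite mechanism and all $k\ge m\ge cH^3/g^6$,
\[
0\le\delta_k-\delta_k^{(m)}\le g.
\]
\end{theorem}

We follow Krylov's smoothing method~\cite{Krylov}. The following lemma takes the place of his assumptions on the coefficients of a diffusion, and it holds for arbitrary pairs of distributions. For $\pi=(F,G)$, let $h_\pi=1-\sum_o\sqrt{F(o)G(o)}$ be the squared Hellinger distance, and let $D_\pi=T_\pi-I$. Write $\|u\|_r=\max_{0\le i\le r}\sup|u^{(i)}|$. In this subsection, all implied constants are absolute.

\begin{lemma}\label{lem:generator}
For every smooth $u$ and every $r\ge0$, we have $\|D_\pi u\|_r\le26h_\pi\|u\|_{r+2}$.
\end{lemma}
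\begin{proof}
Since $D_\pi$ commutes with differentiation, it suffices to treat $r=0$. For $o$ in the support of $F$, let $z_o=\sqrt{G(o)/F(o)}-1\ge-1$. Then
\[
\sum_oF(o)z_o=-h_\pi,\qquad \sum_oF(o)z_o^2\le2h_\pi .
\]
Fix $y$. Put $\phi(z)=u(y-2\ln(1+z))$ for $z>-1$, and $\phi(-1)=0$. Then
\[
(D_\pi u)(y)=\sum_oF(o)\bigl(\phi(z_o)-\phi(0)\bigr),\qquad |\phi'(0)|\le2\|u\|_2 .
\]
We claim that $|\phi(z)-\phi(0)-\phi'(0)z|\le12\|u\|_2z^2$ for all $z\ge-1$. For $|z|\le1/2$ this is Taylor's theorem, since $|\phi''|\le24\|u\|_2$ there. For $|z|>1/2$ the left side is at most $(2+2|z|)\|u\|_2\le12\|u\|_2z^2$. Summing over $o$ gives $|(D_\pi u)(y)|\le(2+24)h_\pi\|u\|_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
The first inequality is immediate. Put $h=H/k$. Suppose that some pair has $h_\pi\ge h$. The adversary that always uses this pair has overlap at most
\[
\sum_v\sqrt{V^0(v)\,e^\eps V^1(v)}=e^{\eps/2}(1-h_\pi)^k\le e^{\eps/2-H}\le g.
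\]
Then $\delta_k^{(m)}\ge1-g$, and we are done. So assume that $h_\pi\le h$ for all $\pi$.

Fix a smooth probability density supported in $[-1,1]$. For $0<\sigma\le1$, let $u^\sigma$ be the convolution of $u$ with this density rescaled to $[-\sigma,\sigma]$. Smoothing is linear and monotone, and it commutes with every $T_\pi$. For $u\in\mathcal U$ and bounded continuous $v$, the usual estimates give
\[
\|u^\sigma-u\|_0\le\sigma,\qquad
\|u^\sigma\|_r=O(\sigma^{1-r})\ \ (1\le r\le4),\qquad
\|v^\sigma\|_2=O(\sigma^{-2}\|v\|_0).
\]

\begin{claim}\label{cl:block}
Let $u\in\mathcal U$, let $b\ge1$ satisfy $\beta:=bh\le1$, and let $v=S_bu$. Then
\[
T^bu^\sigma\ge v^\sigma-O(\beta^2\sigma^{-3}+\beta^{3/2}\sigma^{-2}).
\]
\end{claim}
\begin{proof}
For every $\pi$ and $0<\rho\le1$, nonexpansiveness and Lemma~\ref{lem:generator} give
\[
\|T_\pi^bu-u\|_0\le2\rho+b\|D_\pi u^\rho\|_0=O(\rho+\beta/\rho).
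\]
Taking $\rho=\sqrt\beta$ shows that $\|v-u\|_0=O(\sqrt\beta)$. Put $w=(v^\sigma-u^\sigma)/b$. By Lemma~\ref{lem:generator} again,
\begin{equation}\label{eq:w}
b\,\|D_\pi w\|_0=O(h\sqrt\beta\,\sigma^{-2}).
\end{equation}

For every $\pi$ we have $v\le T_\pi^bu$. Smoothing both sides gives
\[
v^\sigma\le T_\pi^bu^\sigma
=u^\sigma+bD_\pi u^\sigma+\sum_{0\le l<i<b}T_\pi^lD_\pi^2u^\sigma .
\]
Two applications of Lemma~\ref{lem:generator} give $\|D_\pi^2u^\sigma\|_0=O(h^2\sigma^{-3})$. Therefore
\begin{equation}\label{eq:Du}
D_\pi u^\sigma\ge w-O(bh^2\sigma^{-3}).
\end{equation}

Interpolate between $u^\sigma$ and $v^\sigma$ by setting $\psi_i=u^\sigma+iw$ for $0\le i\le b$. By~\eqref{eq:w} and~\eqref{eq:Du}, for all $\pi$ and all $i<b$,
\[
T_\pi\psi_i=\psi_i+D_\pi u^\sigma+iD_\pi w\ge\psi_{i+1}-\zeta,
\qquad \zeta=O(bh^2\sigma^{-3}+h\sqrt\beta\,\sigma^{-2}).
\]
Hence $T\psi_i\ge\psi_{i+1}-\zeta$. Since $T$ is monotone and nonexpansive, $T^b\psi_0\ge\psi_b-b\zeta$, which is the claim.
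\end{proof}

Every block has length at most $2k/m$, so $\beta\le2H/m\le1$ in each block. Apply Claim~\ref{cl:block} to the $m$ blocks in turn, and remove the smoothing at both ends. This gives
\[
T^ku_0\ge S_{b_m}\cdots S_{b_1}u_0-2\sigma
-O\Bigl(\frac{H^2}{m\sigma^3}+\frac{H^{3/2}}{m^{1/2}\sigma^2}\Bigr).
\]
Take $\sigma=g/4$. If $c$ is large enough, the last term is at most $g/2$. The theorem follows from~\eqref{eq:operator} and~\eqref{eq:blocks}.
\end{proof}

\subsection{$\PSPACE$ Algorithm}
\begin{lemma}\label{lem:blockalg}
For a BPWhile program and $k$ in binary, $\delta_k^{(m)}$ can be approximated within $g/4$ in space polynomial in the instance size, $m$, and $\log(1/g)$.
\end{lemma}
\begin{proof}
Round as in Theorem~\ref{thm:exp}. The same argument shows that~\eqref{eq:blocks} changes by at most $g/4$. The rounded losses can be computed from the lengths and polynomially many leading bits of the numerators in Lemma~\ref{lem:table}. The rounded values of $u_0$ have polynomially many bits and can be computed directly. So these tables are implicit.

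Encode the rounded operator $T_\pi$ by the Laurent polynomial $\sum_oF(o)X^{n_o}$, where $n_o\tau$ is the rounded loss of $o$ and the sum is over outcomes with $F(o)G(o)>0$. Then $T_\pi^b$ is encoded by the $b$-th power of this polynomial. Clear the denominator and the negative exponents, and substitute for $X$ a power of two larger than every coefficient of the result. The coefficients can then be read from one integer power of exponential length. So they are implicit, for all $\pi$ and for both block lengths.

Given these coefficients, applying $S_b$ to a table takes only products, iterated sums, and minima, and so is a logspace operation. All intermediate tables obey one exponential length bound, as in Theorem~\ref{thm:exp}. Composing the $m$ operations proves the lemma.
\end{proof}

\begin{theorem}\label{thm:coarse}
\GCDP{} with a coarse gap is in $\PSPACE$. It is $\PSPACE$-hard for all fixed dyadic $e^\eps>1$ and $\delta\in(0,1)$.
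\end{theorem}
\begin{proof}
Choose $m$ as in Theorem~\ref{thm:few} for error $g/8$, or take $m=k$ if that is smaller. Since $e^\eps$ is given in binary and $1/g$ in unary, $m$ is polynomially bounded. Lemma~\ref{lem:blockalg} then estimates $\delta_k$ within $3g/8$, and we compare the estimate with $\delta+g/2$.

For hardness, take $k=1$. By~\cite[Section 6]{BGG}, it is $\PSPACE$-hard to distinguish $(0,0)$-private programs from programs that are not $(\eps,(1+\delta)/2)$-private. This gives a constant gap.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The case $m=1$ of Lemma~\ref{lem:blockalg} also shows that $k$ independent runs on one fixed input can be verified in polynomial space with a medium gap. So, unless $\PSPACE=\EXP$, the $\EXP$ lower bound requires adaptivity.

\section{Other Definitions of Differential Privacy}\label{sec:other}
Pure, R\'enyi~\cite{Mironov}, concentrated~\cite{BS}, and truncated concentrated~\cite{BDRS} differential privacy are defined by bounds on the R\'enyi divergences
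\[
\mathrm D_\alpha(F\|G)=\frac1{\alpha-1}\log\sum_oF(o)^\alpha G(o)^{1-\alpha},
\]
with the limit $\alpha=\infty$ for pure privacy. Their composed versions impose the same bounds on $\mathrm D_\alpha(V^0\|V^1)$ for every adversary. The following fact is standard.

\begin{lemma}[\cite{BS,Mironov}]\label{lem:renyi}
For $\alpha\in(1,\infty]$, the maximum of $\mathrm D_\alpha(V^0\|V^1)$ over all $k$-round adversaries is $k$ times the maximum of $\mathrm D_\alpha(M_x\|M_{x'})$ over neighbors $x,x'$.
\end{lemma}

The upper bound is the adaptive composition theorem for these divergences. Equality is attained by repeating a maximizing pair.

\begin{corollary}
Let $k$ be a power of two, given in binary. Pure differential privacy of a BPWhile program under $k$-fold adaptive composition is decidable in $\PSPACE$. The gap problem for R\'enyi privacy under composition, with gap $2^{-\eta}$ in the divergence, is in $\PSPACE$ for $\eta$ in binary. The gap problems for concentrated and truncated concentrated privacy under composition are in $\PSPACE$ for $\eta$ in unary.
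\end{corollary}
\begin{proof}
For pure privacy, check that $M_x(o)^k\le e^\eps M_{x'}(o)^k$ for all neighbors $x,x'$ and all $o$. These numbers are implicit.

The gap problems of~\cite[Section 7]{BGG} distinguish $\mathrm D_\alpha\le\rho\alpha$ from $\mathrm D_\alpha\ge\rho\alpha+2^{-\eta}$, for one order $\alpha$ or for a range of orders. By Lemma~\ref{lem:renyi}, a composed instance is equivalent to the single-run instance with parameters $\rho/k$ and $\eta+\log_2k$. We then run the algorithms of~\cite{BGG}.\footnote{For the two concentrated notions, those algorithms search a grid of orders with spacing proportional to $2^{-\eta}$. We therefore invoke them only for $\eta$ in unary.}
\end{proof}

\section{Adaptive inputs vs adaptive queries}\label{sec:fixed}
The definition of~\cite{DRV} lets the adversary choose new neighbors in every round. In another common model, the program has a private input $x$ and a public query $q$. The neighbors $x^0,x^1$ are fixed at the start, and in each round the adversary chooses only $q$.

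\begin{theorem}
Theorem~\ref{thm:main} also holds in the model with a fixed dataset and adaptive queries. In the first three rows, hardness holds when the private input is a single bit.
\end{theorem}
\begin{proof}
Our algorithms and Theorem~\ref{thm:few} use no property of the set of pairs $(F,G)$ except that it is finite and, for the algorithms, that its table is implicit. Apply them to $\{(M_{x^0,q},M_{x^1,q})\}_q$ for each ordered pair of neighbors, and take the maximum.

For hardness, let $M_{0,q}=P_q$ and $M_{1,q}=Q_q$ for $q\in\{0,1\}^s$. In the proof of Lemma~\ref{lem:embed}, call a round forward if $x^0=0$ and $q\in A$. In every other round the first distribution is again $P_*$, $Q_*$, or some $Q_a$, so the lower bound on the overlap is unchanged. The adversary in the upper bound uses only pairs $(P_q,Q_q)$, so it is available in this model. The proof of Theorem~\ref{thm:hard} now applies without the decoding step. Hardness for coarse gaps uses $k=1$ and no query.
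\end{proof}

\section{Conclusions and Future work}
The polynomial-space verifiers of~\cite{BGG} extend to $(\eps,\delta)$-privacy under exponentially many adaptive runs if an inverse-polynomial additive error in $\delta$ is acceptable. They extend to polynomially many bits of $\delta$ only if $\PSPACE=\EXP$, and they provably do not extend to the exact problem.

Several cases remain open. Our $\EXPSPACE$ lower bound uses loops to produce probabilities with exponentially many bits. For loop-free programs we know only that the exact problem is $\EXP$-hard and in $\EXPSPACE$. Lemma~\ref{lem:embed} uses $\eps>0$, so our exponential lower bounds do not cover $\eps=0$. Our hard programs offer the adversary exponentially many choices, and we do not know the complexity when it has only two. Finally, it would be useful to classify the problem of approximating an exponentially small $\delta_k$ within a constant factor.

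\appendix
\section{Interactive Proofs for Exponential Time in Polynomial Space}\label{app:ip}
We recall a proof of Theorem~\ref{thm:FL}, to make the order of messages and coins explicit. The result is due to Fortnow and Lund~\cite{FL}. The presentation uses the sum-check protocol~\cite{LFKN} layer by layer, as in~\cite{GKR}.

Let a one-tape machine decide $L$ in fewer than $T=2^u$ steps and cells, where $u$ is polynomial in $|w|$. Assume that it stays in its final configuration, and that it accepts exactly when cell $0$ then holds a designated symbol. View the tape as a cycle of $T$ cells, with the state recorded in the scanned cell. Encode the cell contents as elements of a field $\mathbb F$, with the blank encoded by $0$. We take $|\mathbb F|=2^{2\cdot3^r}$, for which $X^{2\cdot3^r}+X^{3^r}+1$ is an explicit irreducible polynomial. Here $r$ is the least integer for which $|\mathbb F|$ exceeds a sufficiently large constant multiple of $uT$.

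By interpolation, the new content of a cell is a polynomial $\phi$ of constant degree in the old contents of that cell and its two neighbors. Let $C_t:\mathbb F^u\to\mathbb F$ be the multilinear extension of the tape at time $t$. Then
\[
C_{t+1}(z)=\sum_{i,j,l\in\{0,1\}^u}
\mathrm{eq}(z,j)\,\mathrm{succ}(i,j)\,\mathrm{succ}(j,l)\,
\phi\bigl(C_t(i),C_t(j),C_t(l)\bigr),
\]
where $\mathrm{eq}$ and $\mathrm{succ}$ are the multilinear extensions of equality and of the successor relation modulo $T$. The first is a product of $u$ factors. The second is a sum of $u+1$ products, one for each length of the carry. So both can be evaluated in polynomial time.

The verifier starts with the claim that $C_T(0)$ is the accepting symbol. Sum-check on the displayed identity reduces a claim about one value of $C_{t+1}$ to claims about three values of $C_t$. The prover then sends the restriction of $C_t$ to a curve of degree at most two through these three points, which is a polynomial of degree at most $2u$. The verifier checks it against the three claims, and keeps only the claimed value at a random point of the curve. A false claim survives the checks and becomes a true one with probability $O(u)/|\mathbb F|$ in each phase. After $T$ phases, the verifier evaluates $C_0$ directly, which is possible because only $O(|w|+1)$ cells are initially nonzero.

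An honest prover always succeeds if $w\in L$. If $w\notin L$, the acceptance probability is $O(uT)/|\mathbb F|\le1/2$. The verifier stores one claim, a counter, and the messages of one phase, all of polynomial length. It reads each message completely before it uses any further coin. We may therefore split its work into polynomial-time steps that each receive one prover bit and one fresh coin, ignoring whichever is not needed. Finally, encode the initial state by $0$, make the halting states absorbing, and take $q$ large enough that $2^q$ exceeds both the number of states and the number of steps.

\end{document}
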